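# Local Exact Control of Generic Spatial Flexible Manipulators by Joint Torques Alone

Claude

*Autonomous unpublished manuscript*

**Abstract**—A spatial manipulator with $n$ flexible links carries $6n$ families of elastic waves but has only $n$ motors. This paper shows that the motors generically suffice when $n\ge3$, provided that the arm moves. The links are uniform, isotropic, undamped, geometrically exact beams, connected by revolute joints through rigid hubs. The base is fixed, gravity is absent, and the twist and wrench fields are measured in $H^1$. It is first proven that no rest pose of any such arm is exponentially stabilizable. It is then proven that, for every $n\ge3$ and almost every choice of hub inertias and joint placements, any joint path can be followed to any tolerance by a sufficiently slow rest-to-rest motion with exactly zero residual vibration. Along this motion the nonlinear PDE model is locally exactly controllable by the joint torques. If the path is closed, a sampled state feedback removes every small tracking error in one period, including its bending, torsional, axial and shear parts. The mechanism is a persistent excitation condition on the screws along which each motor accelerates its two hubs.

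**Index Terms**—Screw theory, flexible manipulator, PDE control, exact controllability, persistent excitation.

## I. Introduction

The aim of flexible manipulator control is to move an arm along a given path and leave it free of vibration, using the actuators that it has. These are normally one motor per joint. In three dimensions each link stretches, twists, bends in two planes and shears in two directions, and these motions are coupled through the joints. Truncated models admit rest-to-rest designs for planar arms [1], and they show that the controllability of spatial vibration depends on the pose [2]. They do not decide what happens to the discarded modes.

At the PDE level, Krabs and Sklyar [3] treated rest-to-rest rotation of one linear planar Timoshenko beam. Wang, Huang and Wang [4] obtained ultimate boundedness for serial arms by backstepping on a linear planar model of each link. Yaqubi and Mattila [5] posed the problem of a synthesis for spatial chains of arbitrary length. Following virtual decomposition [6], they express each link in body-fixed twists and wrenches, so that the interaction powers cancel along the chain. Their controller applies a six-component wrench to every link, and their bound on the elastic energy grows with time. Whether the joint motors can remove the vibration is left open.

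Geometrically exact beams carry the twist and wrench description to every cross-section [7]. Local stabilization is known for one beam and for star-shaped networks [8], [9], and local nodal profile control for a network with a cycle [10]. These results use full wrench inputs at the controlled ends. Global well-posedness of an unforced beam was proven recently [11]. With fewer inputs than wave families, nearly equal frequencies obstruct exact control, as is well known for networks of strings [12]. No exact controllability result appears to be available for a nonlinear spatial chain driven only at its joints.

The present work gives such a result for undamped geometrically exact links with rigid hubs and without gravity. Three contributions are made. First, exponential stabilization at rest is shown to be impossible for every design (Theorem 1). Second, local exact controllability and exact rest-to-rest motion are established along slow paths that satisfy an excitation condition (Theorem 2). Third, such paths are shown to be dense for every $n\ge3$ and almost every design (Theorem 3). Persistent excitation, which serves parameter identification in [5], here replaces the missing actuators. The overall strategy is Coron's return method with quasi-static motion [13], [14].

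## II. Problem Statement and Notation

A chain of $n$ straight, uniform links is mounted on a fixed base. Link $i$ occupies $0\le x\le\ell_i$ and has a rigid hub at each end. Revolute joint $i$, with angle $\theta_i$ and torque $\tau_i$, connects the tip hub of link $i-1$ (the base, if $i=1$) to the root hub of link $i$. The tip hub of link $n$ is the payload. The only input is $\tau\in L^2(0,T;\mathbb R^n)$.

Twists are written $V=(\boldsymbol\omega,v)\in\mathbb R^6$, with
$$\mathrm{ad}_VV'=[V,V']=(\boldsymbol\omega\times\boldsymbol\omega',\ \boldsymbol\omega\times v'+v\times\boldsymbol\omega').$$
The sectional inertia and stiffness of link $i$ are
$$M_i=\rho\,\mathrm{diag}(I_y+I_z,I_y,I_z,A,A,A),\qquad K_i=\mathrm{diag}(GI_t,EI_y,EI_z,EA,GA_y,GA_z),\tag{1}$$
with positive constants that may depend on $i$. Component $j$ has wave speed $\lambda_{ij}=(K_{i,jj}/M_{i,jj})^{1/2}$. Components $2,3,4$ share the speed $\sqrt{E/\rho}$.

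**Assumption 1.** In each link, the torsional and shear speeds ($j=1,5,6$) are less than $\sqrt{E/\rho}$.

This assumption is in force throughout. Physical sections have $I_t\le I_y+I_z$ and $A_y,A_z\le A$, so it holds whenever $G<E$.

The root and tip hubs of link $i$ have spatial inertias $P_i$ and $N_i$, expressed in the frames of the end sections. Inertias of solid bodies form an open convex cone in the ten-dimensional space
$$\mathcal N=\left\{\begin{bmatrix}I_b&\tilde h\\-\tilde h&mI_3\end{bmatrix}:\ I_b=I_b^\top,\ h\in\mathbb R^3,\ m\in\mathbb R\right\},$$
where $\tilde hv=h\times v$. Joint $i$ has a unit screw $s_i=(e,r\times e)$ and the Adjoint map $X_i(\theta_i)=\exp(-\theta_i\mathrm{ad}_{s_i})X_i(0)$, with $X_i(0)\in\mathrm{Ad}\,SE(3)$.

A *design* is a choice of all $P_i,N_i,s_i,X_i(0)$, the links being fixed. Designs form a connected analytic manifold, and "almost every" refers to Lebesgue measure in its charts. Quantities with link index $0$ or $n+1$ are zero. Constants $C$ may change from line to line and do not depend on the small parameter $\varepsilon$ introduced below.

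## III. Screw-Theoretic PDE Dynamic Model

### A. Equations of motion

Let $V_i(x,t)$ and $F_i(x,t)$ be the body-fixed twist and internal wrench of a cross-section. Put $\bar\xi=(0,e_1)$ and $\xi_i=\bar\xi+K_i^{-1}F_i$. The link equations are [7], [11]
$$M_i\partial_tV_i=\partial_xF_i-\mathrm{ad}_{\xi_i}^\top F_i+\mathrm{ad}_{V_i}^\top M_iV_i,\qquad K_i^{-1}\partial_tF_i=\partial_xV_i+\mathrm{ad}_{\xi_i}V_i.\tag{2}$$
The two hubs at the tip of link $i$ have total momentum $p_i=N_iV_i(\ell_i)+X_{i+1}^\top P_{i+1}V_{i+1}(0)$. The joint constraint, the momentum balance and the torque are
$$V_i(0)=X_iV_{i-1}(\ell_{i-1})+s_i\dot\theta_i,\tag{3}$$
$$\dot p_i=\mathrm{ad}_{V_i(\ell_i)}^\top p_i+X_{i+1}^\top F_{i+1}(0)-F_i(\ell_i),\tag{4}$$
$$\tau_i=s_i^\top\big(P_i\dot V_i(0)-\mathrm{ad}_{V_i(0)}^\top P_iV_i(0)-F_i(0)\big).\tag{5}$$

Write $y=(V_i,F_i)_{i\le n}$. A *state* is a triple $z=(\theta,\dot\theta,y)\in\mathbb R^{2n}\times H^1$ satisfying (3), and $|z|$ is its norm in this space. The *rest state* at the pose $\theta$ is $z_\theta=(\theta,0,0)$. By (3), a state is determined by
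$$\pi z=(\theta,\dot\theta,\partial_xV,F)\in\mathbb R^{2n}\times L^2\times H^1.$$

Let $\Lambda y=(M\partial_tV-\partial_xF,\ K^{-1}\partial_tF-\partial_xV)$. Let $\mathcal Y$ be the Banach space of pairs $(\theta,y)$ with $\theta\in H^2(0,T)$ and $y,\Lambda y\in C([0,T];H^1)$. The residuals of (2), (3), (4) define a map
$$\mathcal F:\mathcal Y\to\mathcal R=C([0,T];H^1)\times H^1(0,T)\times L^2(0,T).$$
A *trajectory* is a zero of $\mathcal F$.

On each link, the twelve vectors $\mathsf r_k=(a,-\lambda_kMa)$, with $a$ along a coordinate axis $j$ and $\lambda_k=\pm\lambda_{ij}$, can be scaled to be orthonormal for $Q=\mathrm{diag}(M,K^{-1})$. In this basis $\Lambda$ consists of the operators $\partial_t+\lambda_k\partial_x$. Integration along characteristics gives two standard facts.

- **(T1)** For $T\ge1$, the end values of $y$ have $H^1(0,T)$ norm at most $C\sqrt T\,\|(\theta,y)\|_{\mathcal Y}$. In particular, $\mathcal F$ is well defined and smooth.
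- **(T2)** The equation $\Lambda y=f$, with given initial value and compatible end twists $h$, has a unique solution. For $T\le2$ it satisfies $\sup_t\|y\|_{H^1}\le C(\|y|_{t=0}\|_{H^1}+\|\dot h\|_{L^2}+\|f\|_{L^2(H^1)})$.

Define the *input screws* $b_i^\pm(\theta_i)$ by $b_1^+=s_1$, $b_1^-=0$ and, for $i\ge2$,
$$b_i^+=X_ib_i^-+s_i,\qquad N_{i-1}b_i^-+X_i^\top P_ib_i^+=0.\tag{6}$$
For $i\ge2$ they are the twists of the two hubs at unit joint rate and zero total momentum. Equations (3)–(5) give
$$\dot V_i(0)=b_i^+\ddot\theta_i+\cdots,\qquad \dot V_i(\ell_i)=b_{i+1}^-\ddot\theta_{i+1}+\cdots,\qquad \tau_i=(s_i^\top P_ib_i^+)\ddot\theta_i+\cdots,\tag{7}$$
where the dots are smooth functions of $\theta$, $\dot\theta$ and the end values of $y$. Here $s_i^\top P_ib_i^+=b_i^{+\top}P_ib_i^++b_i^{-\top}N_{i-1}b_i^->0$.

Thus every trajectory has a torque in $L^2$. Conversely, given $\tau$ and $z(0)$, equations (2) and (7) define a contraction in $C([0,T];\mathbb R^{2n}\times H^1)$ for small $T$, by (T2). The torque and the initial state therefore determine the trajectory, and $\ddot\theta$ may be treated as the input.

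### B. The locked arm

The linearization at $z_\theta$ is called the *frozen system*. Put
$$\langle y,y'\rangle=\sum_i\Big(\int_0^{\ell_i}y_i'^*Q_iy_i\,dx+V_i'(0)^*P_iV_i(0)+V_i'(\ell_i)^*N_iV_i(\ell_i)\Big).$$
For two complex solutions of the frozen system, integrate by parts on each link. The constraint wrenches cancel across the joints, as in [5], [6], leaving
$$\frac{d}{dt}\langle y,y'\rangle=\sum_i\big(\tau_i\overline{\dot\theta_i'}+\overline{\tau_i'}\,\dot\theta_i\big).\tag{8}$$

With $\dot\theta=0$, the frozen system reads $\dot y=\mathcal A_\theta y$ in $L^2\times\mathbb C^{6n}$, the tip twists being separate coordinates. The domain is $D_\theta=\{y\in H^1:V_i(0)=X_iV_{i-1}(\ell_{i-1})\}$.

**Lemma 1.** The operator $\mathcal A_\theta$ is skew-adjoint with compact inverse. Let $\pm\mathrm i\omega_k$, with $0<\omega_1\le\omega_2\le\cdots$, be its eigenvalues. The number of $\omega_k\le\omega$ is $\omega\sum_{i,j}\ell_i/(\pi\lambda_{ij})+O(1)$. The same count holds if the payload is clamped.

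*Proof.* Skew-symmetry follows from (8). The equation $\mathcal A_\theta y=f$ is solved uniquely by integrating for $V$ from base to tip and for $F$ from tip to base. The inverse is bounded into $H^1$, which proves the first claim.

A mode has $V=\mathrm i\omega w$, where
$$\begin{gathered}\partial_xw=-\mathrm{ad}_{\bar\xi}w+K^{-1}F,\qquad \partial_xF=\mathrm{ad}_{\bar\xi}^\top F-\omega^2Mw,\qquad w_i(0)=X_iw_{i-1}(\ell_{i-1}),\\ X_{i+1}^\top F_{i+1}(0)=F_i(\ell_i)-\omega^2(N_i+X_{i+1}^\top P_{i+1}X_{i+1})w_i(\ell_i).\end{gathered}\tag{9}$$
This is a real self-adjoint problem. Its stiffness form is $\int|K^{1/2}(\partial_xw+\mathrm{ad}_{\bar\xi}w)|^2$, and its mass form is $\int w^\top Mw$ plus the hub terms. Requiring $w$ to vanish at all link ends changes the count by at most $6n$. On that subspace, the square root of the Rayleigh quotient differs by a bounded amount from that of $6n$ uncoupled strings. The min–max principle gives the count. ∎

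## IV. Subsystem-Level Analysis

A *path* is a smooth map $q:[0,1]\to\mathbb R^n$ that is constant near both ends. It is traversed in time $T=1/\varepsilon$, where $\varepsilon$ is small, and $\sigma=\varepsilon t$ denotes slow time.

### A. Reference twist generation

**Lemma 2.** For each $d\ge2$ there is a smooth reference
$$\theta_a=q(\varepsilon t),\qquad y_a=\sum_{k=1}^d\varepsilon^ky^{(k)}(x,\varepsilon t)$$
with $\|\mathcal F(\theta_a,y_a)\|_{\mathcal R}\le C\varepsilon^d$. Here $V^{(1)}$ is the twist of the rigid arm along $q$, $F^{(1)}=0$, and $y_a$ vanishes on every interval on which $q$ is constant.

*Proof.* Insert the series in (2)–(4), with $\partial_t=\varepsilon\partial_\sigma$. At order $k$, (2) expresses $(\partial_x+\mathrm{ad}_{\bar\xi})V^{(k)}$ and $(\partial_x-\mathrm{ad}_{\bar\xi}^\top)F^{(k)}$ in terms of lower orders. Equation (3) then determines $V^{(k)}$ link by link from the base, and (4) determines $F^{(k)}$ link by link from the tip. This is the Newton–Euler recursion.

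The only forcing is $s_iq_i'$, at order one in (3), and the recursion is local in $\sigma$. The remaining residual is $O(\varepsilon^{d+1})$ together with its derivatives, on an interval of length $1/\varepsilon$. ∎

### B. Error dynamics

Let $\mathcal L=D\mathcal F(\theta_a,y_a)$.

**Lemma 3.** Let $t_0\in\{0,T\}$. For any $f\in\mathcal R$ and any value $g\in L^2\times H^1$ of $(\partial_x\delta V,\delta F)$ at time $t_0$, the equation $\mathcal L(0,\delta y)=f$ has a unique solution, and
$$\sup_t\|\delta y\|_{H^1}\le C\big(\|g\|+T\|f\|_{\mathcal R}\big).\tag{10}$$

*Proof.* Take $t_0=0$; the other case is symmetric. Divide $[0,T]$ into intervals $[t_k,t_{k+1}]$ of length between $1$ and $2$, and put $\theta^k=\theta_a(t_k)$. On each interval, the problem for the system frozen at $\theta^k$ is uniquely solvable with a uniform bound, by (T2) and contraction on short subintervals. By (T1), $\mathcal L$ differs there from the frozen operator by $O(\varepsilon)$ in norm. A Neumann series gives existence and uniqueness.

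The formula for the graph norm of $\mathcal A_\theta$ defines a norm $|\cdot|_\theta$ on all of $H^1$. It is uniformly equivalent to the $H^1$ norm and Lipschitz in $\theta$, and the locked frozen flow conserves it. Hence
$$|\delta y(t_{k+1})|_{\theta^{k+1}}\le(1+C\varepsilon)|\delta y(t_k)|_{\theta^k}+C\|f\|_{\mathcal R}.$$
There are at most $1/\varepsilon$ steps, which gives (10). ∎

A nonzero $\delta\theta$ is handled by moving $\mathcal L(\delta\theta,0)$ to the right-hand side.

### C. Dynamic model in controllable form

When the two shear speeds of a link coincide, its roll turns the polarization of shear waves. For such a link, let $O_i(\sigma)$ rotate components $5,6$ about $e_1$ by the angle $\int_0^\sigma V^{(1)}_{i,1}\,d\sigma'$, which does not depend on $x$. For other links put $O_i=I_6$. The matrix $O_i$ commutes with $M_i$ and $K_i$. The notation $Oy$ means that it is applied to both $V_i$ and $F_i$.

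Given $u\in L^2(0,T)$, the *response* to $u$ is the solution of $\mathcal L(\delta\theta,\delta y)=0$ with $\delta\ddot\theta=u$ and zero initial state. The *uncoupled response* $y^0$ solves
$$\Lambda y^0=0,\qquad y^0|_{t=0}=0,\qquad \dot V_i^0(0)=O_ib_i^+u_i,\qquad \dot V_i^0(\ell_i)=O_ib_{i+1}^-u_{i+1},\tag{11}$$
with the input screws evaluated along $\theta_a$. This is a system of $6n$ independent strings.

**Lemma 4.** Put $\eta=\sup_t|\int_0^tu|$. Then $\sup|y^0|\le CT\eta$ and
$$\sup_t\|O\delta y-y^0\|_{H^1}\le C\varepsilon\sup_t\|y^0\|_{H^1}+CT^4\eta.\tag{12}$$
If $q$ is constant, the first term on the right is absent.

*Proof.*

*a) Waves of equal speed.* The linearization of (2) is $\Lambda\delta y=\mathcal C\delta y$, for a matrix $\mathcal C(x,t)$. Take basis vectors $\mathsf r=(a,-\lambda Ma)$ and $\mathsf r'=(b,-\lambda Mb)$ with the same $\lambda$. Substitution gives
$$\begin{aligned}\mathsf r'^\top\mathcal C\mathsf r&=\lambda\big(Ma\cdot[\xi,b]-Mb\cdot[\xi,a]\big)+\lambda^{-1}F\cdot[a,b]+\Gamma,\\ \Gamma&=Ma\cdot[V,b]-Mb\cdot[V,a]+MV\cdot[a,b],\end{aligned}\tag{13}$$
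where $V=(\boldsymbol\omega,v)$, $F$ and $\xi$ belong to the reference. The expression is antisymmetric in $a,b$.

By Assumption 1, the components of $a$ and $b$ both lie in $\{2,3,4\}$ or both lie in $\{1,5,6\}$. The map $\mathrm{ad}_{\bar\xi}$ sends the first group into the shear directions and annihilates the second. So $\bar\xi$ contributes nothing to (13). The terms containing $F$ or $\xi-\bar\xi$ are $O(\varepsilon^2)$. For unit coordinate vectors $a\ne b$, there are three cases for $\Gamma$.

- For $a=(\alpha,0)$ and $b=(0,\beta)$, $\Gamma=\rho A\big(v\cdot(\alpha\times\beta)-\beta\cdot(v\times\alpha)\big)=0$.
- For components $2,3$, $\Gamma=(M_{11}-M_{22}-M_{33})\boldsymbol\omega_1=0$ by (1).
- For components $5,6$, $\Gamma=-2\rho A\boldsymbol\omega_1$.

The variable $O\delta y$ has the coupling matrix $\hat{\mathcal C}=O(\mathcal C+QO^\top\dot O)O^\top$. The added term contributes $2\rho A\varepsilon V_1^{(1)}$ in the third case and cancels $\Gamma$ up to $O(\varepsilon^2)$. Hence $\hat c_{lk}=\mathsf r_l^\top\hat{\mathcal C}\mathsf r_k$ is $O(\varepsilon^2)$ in $C^1$ whenever $\lambda_l=\lambda_k$. These entries vanish if $q$ is constant. All $\hat c_{lk}$ are bounded in $C^2$.

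*b) Waves of different speeds.* Integration by parts shows that each end twist in (11) has the form $Ob^\pm\delta\dot\theta$ plus a function of $C^1$ norm at most $C\eta$. Write $y^0=\sum_k\mathsf r_k\varphi_k(t-x/\lambda_k)$. Each $\varphi_k$ is a sum of at most $CT$ delayed copies of end twist components, with bounded coefficients. So $|\varphi_k|\le CT\eta$.

Let $\Phi_k$ be the primitive of $\varphi_k$ that vanishes initially, and set
$$y^1=\sum_{\lambda_l\ne\lambda_k}\frac{\hat c_{lk}}{1-\lambda_l/\lambda_k}\,\Phi_k(t-x/\lambda_k)\,\mathsf r_l.$$
Its $C^1$ norm is at most $CT^2\eta$. By construction,
$$\mathsf r_l^\top(\Lambda-\hat{\mathcal C})(y^0+y^1)=-\sum_{\lambda_k=\lambda_l}\hat c_{lk}\varphi_k$$
up to a term of $C^1$ norm at most $CT^2\eta$.

*c) Joints.* Insert $(\delta\theta,O^\top(y^0+y^1))$ in the linearizations of (3) and (4). By (6), the terms $b^\pm\delta\dot\theta$ cancel in (3) and in $p_i$. Since $|\delta\theta|\le T\eta$, what remains is at most $CT^2\eta$, in $C^1$ for (3) and in $C^0$ for (4).

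The total residual in $\mathcal R$ is therefore at most $C\varepsilon^2\sup_t\|y^0\|_{H^1}+CT^3\eta$. Lemma 3 gives (12). ∎

Step b) is a quantitative form of the known compactness of couplings between different speeds [15].

For $\nu=(i,j,m)$ with $m\in\mathbb Z$, put $\Omega_\nu=m\pi\lambda_{ij}/\ell_i$ and
$$\mu_\nu(y)=-\int_0^{\ell_i}\Big(\partial_xV_{ij}\cos\frac{m\pi x}{\ell_i}-\frac{\mathrm i\,\partial_xF_{ij}}{\lambda_{ij}M_{i,jj}}\sin\frac{m\pi x}{\ell_i}\Big)dx.$$
The pair $(i,j)$ is the *family* of $\nu$. By Parseval's identity, $\partial_xy\mapsto\mu(y)$ is an isomorphism from real $L^2$ onto the square-summable sequences that are conjugated by $m\mapsto-m$.

For a diagonal sign matrix $S=\mathrm{diag}(S_1,\dots,S_n)$, define the $n\times6n$ matrix $B_S(\sigma)$ by
$$(B_Sc)_i=(O_ib_i^+)^\top c_i-(O_{i-1}b_i^-)^\top S_{i-1}c_{i-1},\qquad c_i\in\mathbb C^6.\tag{14}$$
Let $\beta_\nu(\sigma)$ be column $(i,j)$ of $B_S$ when the corresponding sign is $(-1)^m$. Integrating (11) by parts gives the controllable form
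$$\frac{d}{dt}\mu_\nu(y^0)=\mathrm i\Omega_\nu\,\mu_\nu(y^0)+\beta_\nu(\varepsilon t)^\top u.\tag{15}$$
For a fixed family and parity of $m$, the vector $\beta_\nu$ does not depend on $m$. Parseval's identity and duality therefore give
$$\Big\|\sum_\nu c_\nu e^{\mathrm i\Omega_\nu t}\beta_\nu\Big\|_{L^2(0,T)}\le C\sqrt T\|c\|,\qquad \sup_t\|\mu(y^0)\|\le C\sqrt T\|u\|_{L^2}.\tag{16}$$

### D. Obstruction at rest

**Theorem 1.** Fix any $n\ge1$, any design and any pose $\theta$. There is no bounded function $\varrho(t)\to0$ such that every state near $z_\theta$ starts a trajectory with
$$|z(t)-z_\theta|\le\varrho(t)\,|z(0)-z_\theta|\qquad\text{for all }t\ge0.$$
In particular, no joint-torque controller makes $z_\theta$ locally exponentially stable in this norm.

*Proof.* Suppose that such a $\varrho$ exists; it may be taken positive. Take the constant path at $\theta$ and fix a large $T$. Let $Lu=\delta y(T)$ be the final response and let $L^0u=\mu(y^0(T))$.

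Start from $(\theta,0,\delta\,y_0)$, with $y_0\in D_\theta$, $\|y_0\|_{H^1}=1$ and $\delta>0$ small. By (2), (T1) and (3), the assumed trajectory is within $C_T\delta$ of rest in $\mathcal Y$. Its deviation from rest thus solves the frozen system with residual $O(\delta^2)$. For small $\delta$, Lemma 3 shows that $u=\ddot\theta/\delta$ satisfies
$$\|u\|_{L^2}\le C_T,\qquad \|e^{T\mathcal A_\theta}y_0+Lu\|_{H^1}\le2\varrho(T).$$
The group $e^{t\mathcal A_\theta}$ is uniformly bounded on $D_\theta$, and $\mu$ has a bounded right inverse with values in $D_\theta$. For large $T$, every unit target is therefore within $1/2$ of some $\mu Lu$ with $\|u\|\le C_T$. Iteration, as in Russell's principle [16], shows that $\mu L$ is onto. Its adjoint is bounded below.

By Lemma 4, $\|\mu Lu-L^0u\|\le C_T\sup_t|\int_0^tu|$, so $\mu L-L^0$ is compact. After complexification, $L^{0*}$ therefore cannot tend to zero along a weakly null sequence of unit vectors.

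The $6n$ columns of $B_I$ lie in $\mathbb R^n$, so $B_Ic=0$ for some unit vector $c$. By Dirichlet's simultaneous approximation theorem, there are even integers $m_{ij}\to\infty$ such that all differences between the frequencies $\Omega_{(i,j,m_{ij})}$ tend to zero. Place $c_{ij}$ at the index $(i,j,m_{ij})$. These unit vectors tend weakly to zero, and their images $\sum c_{ij}e^{\mathrm i\Omega_\nu(t-T)}\beta_\nu$ under $L^{0*}$ tend to zero uniformly on $[0,T]$. This is a contradiction. ∎

## V. Joint-Torque Controller

### A. Excitation conditions

The proof of Theorem 1 uses that $B_S$ is constant at rest. Along a path it varies. Call a diagonal $6n\times6n$ matrix *compatible* if, within each link, its entries agree on components of equal speed. Compatible matrices commute with $\mathrm{diag}(O_i)$.

**Definition 1.** A pose $\theta$ is *nonresonant* if there are $\gamma,p>0$ such that the normalized modes $y^k$ of $\mathcal A_\theta$ satisfy
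$$\omega_{k+1}-\omega_k\ge\gamma k^{-p},\qquad |s_1^\top F_1^k(0)|\ge\gamma k^{-p}\qquad(k\ge1).\tag{17}$$

**Definition 2.** A path is *exciting* if there are $0<\sigma_1<\sigma_2<1$ and $\gamma>0$ with the following properties. The path stays at a nonresonant pose $\theta^*$ on $[\sigma_1,\sigma_2]$, and
$$\int_0^{\sigma_1}\big|B_S(\sigma)e^{\mathrm i\sigma D}c\big|^2d\sigma\ge\gamma|c|^2\tag{18}$$
for all $c\in\mathbb C^{6n}$, all compatible sign matrices $S$ and all compatible real $D$.

For $D=0$, (18) is the usual Gramian condition of persistent excitation. The matrix $D$ accounts for the detuning between families. In the rest of this section $q$ is exciting and $T_1=\sigma_1/\varepsilon$.

### B. High and low frequencies

**Lemma 5.** There is a linear map from real $\hat y\in H^1$ to real inputs $u$ supported in $[0,T_1]$ with the following property. If $\|\hat y\|_{H^1}\le1$ and $\sup|\hat y|\le\varepsilon^{16}$, then $\|u\|_{L^2}\le C\sqrt\varepsilon$, and the response at time $T_1$ is within $C\varepsilon$ of $(0,0,\hat y)$.

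*Proof.* Let $g=\min\pi\lambda_{ij}/\ell_i$. Order the indices $\nu$ by frequency, and cut the list into *clusters* wherever consecutive frequencies differ by at least $g/(6n)$. Any $6n+1$ consecutive members of a cluster would span less than $g$ and include two of one family, which is impossible. So a cluster spans less than $g$ and has at most one member of each family. Equal-speed families of one link occur together, with the same $m$.

Choose $\chi\in C_c^\infty(0,\sigma_1)$, with $0\le\chi\le1$, so close to $1$ in $L^1$ that (18) holds with weight $\chi$ and constant $\gamma/2$. Put
$$G_{\nu\nu'}=\int_0^{\sigma_1}\chi(\sigma)\,e^{\mathrm i(\Omega_\nu-\Omega_{\nu'})(\sigma_1-\sigma)/\varepsilon}\,\beta_\nu^\top\beta_{\nu'}\,d\sigma.$$
Let $G_0$ be the block-diagonal part of $G$, with one block per cluster. By (18), $G_0\succeq(\gamma/2)I$. For indices in different clusters, two integrations by parts give $|G_{\nu\nu'}|\le C\varepsilon^2|\Omega_\nu-\Omega_{\nu'}|^{-2}$. Schur's test gives $\|G-G_0\|\le C\varepsilon^2$.

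Let $\mu^*=\mu(O(\sigma_1)\hat y)$. Integration by parts gives $|\mu^*_\nu|\le C(1+|m|)\varepsilon^{16}$. Set $\mu^*$ to zero on all clusters that meet $[-\varepsilon^{-10},\varepsilon^{-10}]$, and call the result $\mu^\sharp$. Then $\|\mu^*-\mu^\sharp\|\le C\varepsilon^{16-15}$. Define
$$c=G_0^{-1}\mu^\sharp,\qquad u(t)=\varepsilon\chi(\varepsilon t)\sum_\nu c_\nu e^{\mathrm i\Omega_\nu(t-T_1)}\beta_\nu(\varepsilon t).$$
The input is real, by the symmetry $m\mapsto-m$. By (15), $\mu(y^0(T_1))=Gc$, which is within $C\varepsilon$ of $\mu^*$. By (16), $\|u\|\le C\sqrt\varepsilon$ and $\sup_t\|\mu(y^0)\|\le C$.

One more integration by parts gives
$$\eta\le C\varepsilon\sum_{|\Omega_\nu|>\varepsilon^{-10}}\frac{|c_\nu|}{|\Omega_\nu|}\le C\varepsilon^6.$$
Thus $y^0$, $\delta\theta$ and $\delta\dot\theta$ are uniformly $O(\varepsilon^5)$. It follows that $y^0$ is bounded in $H^1$ and that $\|y^0(T_1)-O(\sigma_1)\hat y\|_{H^1}\le C\varepsilon$. Lemma 4 completes the proof. ∎

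**Lemma 6.** There are $T_0$ and $p_1$ with the following property. Let $y^*$ be a real combination of modes of $\mathcal A_{\theta^*}$ with frequencies at most $R$, where $R\ge1$. Then the frozen system reaches $(0,0,y^*)$ from zero in time $T_0$, with an input that is linear in $y^*$ and has norm at most $CR^{p_1}\|y^*\|_{H^1}$.

*Proof.* Move only the first joint, with $\delta\theta_1$ compactly supported in $(0,T_0)$. Apply (8) with $y'=e^{\mathrm i\omega_kt}y^k$ to obtain
$$\langle\delta y(T_0),y^k\rangle=-\mathrm i\omega_ke^{\mathrm i\omega_kT_0}\,\overline{s_1^\top F_1^k(0)}\int e^{-\mathrm i\omega_kt}\delta\theta_1\,dt.$$
Let $\Sigma=\{\pm\omega_k\}$. By (17) and Lemma 1, it suffices to find, for each $\omega\in\Sigma$, a test function whose Fourier transform is $1$ at $\omega$ and $0$ on the rest of $\Sigma$, with $H^2$ norm polynomial in $|\omega|$. The real part of the resulting combination then solves the problem.

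By Lemma 1, $\Sigma$ is a union of finitely many sets $\Sigma_1,\dots,\Sigma_J$ with gaps at least $1$. Ingham's theorem [17] states that exponentials whose frequencies have gaps at least $1$ form a Riesz sequence in $L^2(0,7)$, with absolute constants. For each $l$ it yields a function, bounded in $L^2(0,7)$, whose transform is $1$ at $\omega$ and $0$ on $\{\omega'\in\Sigma_l:|\omega'-\omega|\ge1\}$.

Convolve these $J$ functions with each other and with $e^{\mathrm i\omega t}\psi(t)$, where $\psi\in C_c^\infty(0,1)$ has integral $1$. Then apply
$$\prod_{\omega'\in\Sigma,\ 0<|\omega'-\omega|<1}\frac{-\mathrm i\partial_t-\omega'}{\omega-\omega'}.$$
There are at most $2J$ factors, and (17) bounds their denominators from below. The result has the required properties, with $T_0=7J+1$. ∎

### C. System-level controllability and tracking

**Theorem 2.** Let $q$ be an exciting path. There is $\kappa>0$ such that, for every $m\ge2$ and all sufficiently small $\varepsilon$, the following hold with $T=1/\varepsilon$.

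1. The nonlinear model has a trajectory $z_d$, with torque $\tau_d$, that goes exactly from $z_{q(0)}$ to $z_{q(1)}$ and satisfies
$$\|\theta_d-q(\varepsilon\,\cdot)\|_{H^2(0,T)}\le\varepsilon^m,\qquad \sup_t\|F_d\|_{H^1}\le C\varepsilon^2.$$
2. Any states $z^{\rm in}$ and $z^{\rm out}$ within $\varepsilon^\kappa$ of $z_{q(0)}$ and $z_{q(1)}$, respectively, are joined in time $T$ by a trajectory with
$$\sup_t|z-z_d|+\|\tau-\tau_d\|_{L^2}\le\varepsilon^{-\kappa}\big(|z^{\rm in}-z_{q(0)}|+|z^{\rm out}-z_{q(1)}|\big).\tag{19}$$

*Proof.*

*a) Linear controllability.* Put $T_2=T_1+T_0$. For small $\varepsilon$, the operator $\mathcal L$ is frozen at $\theta^*$ on $[T_1,T_2]$.

Consider a target $(0,0,y^*)$ at time $T_2$, with $y^*\in D_{\theta^*}$ of unit $H^1$ norm. Split $y^*$ at the frequency $R=\varepsilon^{-32}$ of $\mathcal A_{\theta^*}$. Lemma 6 produces the low part exactly, with an input supported in $[T_1,T_2]$.

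Let $\hat y$ be the image of the high part under $e^{-T_0\mathcal A_{\theta^*}}$. Then $\|\hat y\|_{H^1}\le C$ and $\|\hat y\|_{L^2}\le C/R$, so $\sup|\hat y|\le C\varepsilon^{16}$ by interpolation. Lemma 5 produces $\hat y$ at time $T_1$ with error $O(\varepsilon)$. The sum of the two inputs reaches the target with error $O(\varepsilon)$.

A general target satisfying the linearized constraint (3) reduces to this case. It suffices to subtract the state produced by the cubic $\delta\theta$ on $[T_1,T_2]$ that starts from rest and has the required final angles and rates.

This gives a linear map from targets to inputs, of norm at most $C\varepsilon^{-32p_1}$, whose composition with the endpoint map is $I+O(\varepsilon)$. A Neumann series turns it into an exact right inverse with the same bound.

*b) Residuals and end conditions.* Define
$$\Psi(\theta,y)=\big(\mathcal F(\theta,y),\ \pi z(0),\ \pi z(T)\big).$$
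To solve an equation for $D\Psi$ at the reference, apply Lemma 3 forward from $0$ and backward from $T$, each time with $\delta\theta$ affine. The difference of the two solutions at $T_2$ satisfies the homogeneous linearized constraint. Add to the forward solution the response from a) that removes this difference, and join the two solutions at $T_2$.

This defines a linear right inverse $\mathcal G$ of $D\Psi$, with norm bounded by a power of $T$. By (T1) and (7), the Lipschitz constants of $D\Psi$ and of the torque, on the unit ball of $\mathcal Y$ about the reference, are also bounded by powers of $T$. Choose $\kappa_0\ge1$ so that all three quantities are at most $\varepsilon^{-\kappa_0}$ for small $\varepsilon$. The order $d$ of Lemma 2 affects constants only, so $\kappa_0$ does not depend on $d$.

*c) Nonlinear correction.* Seek the trajectory as $(\theta_a,y_a)+\mathcal G\zeta$. The equation $\Psi=(0,\pi z^{\rm in},\pi z^{\rm out})$ becomes
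$$\zeta=\Delta-\mathcal E(\mathcal G\zeta),\qquad \Delta=(0,\pi z^{\rm in},\pi z^{\rm out})-\Psi(\theta_a,y_a),\tag{20}$$
where $\mathcal E$ is the first-order Taylor remainder of $\Psi$. On the ball $\|\zeta\|\le\varepsilon^{3\kappa_0}/2$, the right-hand side has Lipschitz constant at most $1/2$. For $\|\Delta\|\le\varepsilon^{3\kappa_0}/4$ it has a unique fixed point there, which is $2$-Lipschitz in $\Delta$.

Take $\kappa=3\kappa_0+1$ and $d\ge m+\kappa$. For the two rest states, Lemma 2 gives $\|\Delta\|\le C\varepsilon^d$. The correction then has norm at most $\varepsilon^m$, which proves part 1. For the states of part 2, $\|\Delta\|\le C\varepsilon^\kappa$, so (20) is again solvable. Lipschitz dependence gives (19). ∎

**Corollary 1.** Suppose also that $q(0)=q(1)$, and extend $z_d$ periodically. At each time $kT$, measure the state and apply for one period the torque given by (20), with $z^{\rm in}=z(kT)$ and $z^{\rm out}=z_{q(0)}$. If $|z(0)-z_d(0)|\le\varepsilon^\kappa$, then $z=z_d$ for $t\ge T$, and for every $\alpha>0$
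$$|z(t)-z_d(t)|\le\varepsilon^{-\kappa}e^{\alpha T}e^{-\alpha t}\,|z(0)-z_d(0)|.$$

*Proof.* Apply (19) on each period. From the second period on, its right-hand side is zero. ∎

## VI. Genericity of the Excitation Conditions

### A. Input screws of one joint

Consider a joint $i\ge2$ and drop its index. A *relation* is a constant pair $(c^+,c^-)$ with $c^{+\top}b^+(\theta)+c^{-\top}b^-(\theta)=0$ for all $\theta$. Let $s'$ be the unit translation along the joint axis and $f_s$ the unit force along it. These screws and $s$ are invariant under the joint rotation, and $f_s^\top s=0$. Hence (6) gives three independent relations
$$(Ps,Ns),\qquad(Ps',Ns'),\qquad(f_s,-f_s),\tag{21}$$
where each screw is expressed in the frame of the hub concerned.

**Lemma 7.** In both hub frames, let the axis be $e_3$ through the origin, the mass be $2$ and the center of mass be $e_1$. Let the central inertia be $2I+e_1e_1^\top$ for $P$, and $4I+e_1e_1^\top+\iota(e_1e_3^\top+e_3e_1^\top)$ for $N$. For small $\iota\ne0$, every relation is a combination of (21).

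*Proof.* It must be shown that the twelve components of $b^\pm$ span a function space $\mathcal S$ of dimension at least nine.

Let $R$ be the rotation by $\theta$ about $e_3$, and put $r=Re_1$, $\mathrm c=\cos\theta$, $\mathrm s=\sin\theta$. Work in the frame of $N$. The hubs have angular velocities $\boldsymbol\omega$ and $\boldsymbol\omega+e_3$. Their centers of mass have velocities $\mp v/2$, where $v=\boldsymbol\omega\times(r-e_1)+e_3\times r$. Zero angular momentum reads
$$\big[(8-2\mathrm c)I+re_1^\top+e_1r^\top+\iota(e_1e_3^\top+e_3e_1^\top)\big]\boldsymbol\omega=(\mathrm c-3)e_3.\tag{22}$$

The space $\mathcal S$ is spanned by the components of $\boldsymbol\omega$, $v$, $R^\top\boldsymbol\omega+e_3$ and $R^\top v$. It contains $\boldsymbol\omega_3$ and $1$. The first two components of $v$ and of $R^\top v$ are
$$-(\boldsymbol\omega_3+1)\mathrm s,\qquad(\boldsymbol\omega_3+1)\mathrm c-\boldsymbol\omega_3,\qquad-\boldsymbol\omega_3\mathrm s,\qquad\boldsymbol\omega_3+1-\boldsymbol\omega_3\mathrm c.$$
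So $\mathcal S$ also contains $\mathrm c$, $\mathrm s$ and $\boldsymbol\omega_3\mathrm s$.

As $\iota\to0$, $\boldsymbol\omega_3$ tends to $\phi=(\mathrm c-3)/(8-2\mathrm c)$. The upper $2\times2$ block in (22) multiplies $e_1+r$ by $9-\mathrm c$ and $e_1-r$ by $7-\mathrm c$. Therefore
$$\frac{(\boldsymbol\omega_1,\boldsymbol\omega_2,0)}{\iota}\to-\frac\phi2\Big(\frac{e_1+r}{9-\mathrm c}+\frac{e_1-r}{7-\mathrm c}\Big).$$
Add and subtract the components of this vector and of its image under $R^\top$. Together with the functions already found, this gives nine uniform limits of members of $\mathcal S$:
$$1,\ \ \mathrm c,\ \ \phi,\ \ \frac{\phi(1+\mathrm c)}{9-\mathrm c},\ \ \frac{\phi(1-\mathrm c)}{7-\mathrm c};\qquad \mathrm s,\ \ \mathrm s\phi,\ \ \frac{\mathrm s\phi}{9-\mathrm c},\ \ \frac{\mathrm s\phi}{7-\mathrm c}.$$
The first five are even in $\theta$ and the others are odd. Within each group, the poles at $\mathrm c=9,7,4$ show independence. Independence persists for small $\iota\ne0$. ∎

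### B. Nonresonant poses

The next proof averages over the payload. It borrows Wegner's monotonicity argument [18] and the use of discriminants in level-spacing estimates [19].

**Lemma 8.** For almost every design, almost every pose is nonresonant.

*Proof.* By Fubini's theorem, it suffices to fix the pose and all parameters except $N=N_n$ and $s_1$. Let $N$ range over a small closed box $\mathcal B$ of physical inertias, with one edge parallel to $I_6\in\mathcal N$. All frequencies exceed some $\omega_0>0$ on $\mathcal B$. Work in $\mathcal I_k=[k-1,k+1]\cap[\omega_0,\infty)$, for $k\ge1$. The symbol $\Pi$ denotes a bound $Ck^p$, where $C$ and $p$ may change.

*a) Transfer matrices.* Along a solution of (9), the $x$-derivative of $\omega^2w^\top Mw+F^\top K^{-1}F$ is at most $C$ times this quantity in modulus, because the cross terms cancel. The transfer matrices along the chain, their inverses and their $\omega$-derivatives are thus bounded by $\Pi$.

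Let $W(\omega)f$ be the solution $w$ with $F_1(0)=f$, the payload condition being omitted. In the mass norm,
$$\Pi^{-1}|f|\le\|W(\omega)f\|\le\Pi|f|.\tag{23}$$
The lower bound uses $\|\partial_xw\|\le\Pi\|w\|$, which follows from (9) by interpolation. Write $w_n(\ell_n)=U(\omega)f$ and $F_n(\ell_n)=\omega^2Y(\omega)f$. The matrices $U,Y$ do not depend on $N$, and modes correspond to $\ker(Y-NU)$.

Suppose that $\omega$ has distance at least $\varrho\in(0,1]$ from the frequencies of the arm with clamped payload. Subtract from $W(\omega)f$ a fixed smooth extension of its tip value, supported near the tip, and apply the resolvent of the clamped problem. With (23), this gives $\|U^{-1}\|\le\Pi/\varrho$. The matrix $Z(\omega)=YU^{-1}$ is symmetric by Green's formula.

*b) Close frequencies.* Suppose that this $\omega$ is a frequency of the arm, and that another one, counted with multiplicity, lies within $\delta\le1/\Pi$ of it. Let $f,f'$ be the base wrenches of two corresponding orthonormal modes. Then $W(\omega)f$ and $W(\omega)f'$ are orthonormal up to $\Pi\delta$, so (23) gives $|af+a'f'|\ge(|a|+|a'|)/\Pi$.

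On the span of $f$ and $f'$, the matrix $(Y-NU)(\omega)$ therefore has norm at most $\Pi\delta$. Hence $Z(\omega)-N$ has two eigenvalues of modulus at most $\Pi\delta/\varrho$, and all six have modulus at most $\Pi/\varrho$. Its discriminant is the product of the fifteen squared differences of eigenvalues. With $\varrho=\delta^{1/30}$, this yields
$$|\mathrm{disc}(Z(\omega)-N)|\le\Pi\delta^2\varrho^{-30}=\Pi\delta.\tag{24}$$
Let $E(N)$ be the set of $\omega\in\mathcal I_k$ that satisfy (24) or lie within $\varrho$ of a clamped frequency. Whenever two frequencies in $\mathcal I_k$ are $\delta$-close, some frequency lies in $E(N)$.

*c) Averaging.* The matrix $N_*\in\mathcal N$ with $I_b=\mathrm{diag}(1,2,3)$, $h=e_3$ and $m=0$ has the six distinct eigenvalues $(1\pm\sqrt5)/2$, $1\pm\sqrt2$, $3$, $0$. Thus $t\mapsto\mathrm{disc}(Z-N-tN_*)$ is a polynomial of degree $30$ whose leading coefficient, $\mathrm{disc}\,N_*\ne0$, does not depend on $Z$ or $N$. Factoring it shows that its modulus is at most $\Pi\delta$ only on a set of length at most $\Pi\delta^{1/30}$. Fubini's theorem and Lemma 1 give
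$$\int_{\mathcal B}|E(N)|\,dN\le\Pi\delta^{1/30}.$$

Next vary $N$ along a segment $N+tI_6$. This leaves the discriminant, and hence $E(N)$, unchanged. Each ordered frequency is Lipschitz and nonincreasing in $t$. For almost every $t$ it satisfies $d\omega^2/dt=-\omega^2|w_n(\ell_n)|^2$, with $w$ a mode of unit mass norm. Integrating (9) backward from the tip shows that $|w_n(\ell_n)|\ge1/\Pi$.

At most $Ck$ frequencies enter $\mathcal I_k$. So the set of $t$ for which one of them lies in $E(N)$ has length at most $\Pi|E(N)|$. The payloads with two $\delta$-close frequencies in $\mathcal I_k$ therefore have measure at most $\Pi\delta^{1/30}$.

Take $\delta=\delta_0k^{-p'}$ with $p'$ large, sum over $k$, and let $\delta_0\to0$. With Lemma 1, this proves the first inequality in (17) for almost every $N$.

*d) The first axis.* The modes do not depend on $s_1=(e,r\times e)$. By (23), $|F_1^k(0)|$ is bounded below by a negative power of $k$, up to a constant.

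For a unit wrench $f=(f_\omega,f_v)$, one has $s_1^\top f=e\cdot(f_\omega+f_v\times r)$. In a bounded set, the points $r$ with $|f_\omega+f_v\times r|\le\sqrt\delta$ have measure $O(\sqrt\delta)$. For any other $r$, the unit vectors $e$ with $|s_1^\top f|\le\delta$ have measure $O(\sqrt\delta)$. The Borel–Cantelli lemma, with $\delta=k^{-4}$, gives the second inequality in (17) for large $k$ and almost every $s_1$. The remaining finitely many terms are nonzero for almost every $s_1$. ∎

### C. Density of exciting paths

**Theorem 3.** Let $n\ge3$. For almost every design, every continuous map $q_0:[0,1]\to\mathbb R^n$ is a uniform limit of exciting paths with the same endpoints.

*Proof.*

*a) Independence of the columns.* Let $B_S(\theta^0,\theta)$ be the matrix (14) at the end of the straight path from $\theta^0$ to $\theta$. Call $\theta^0$ *rich* if, for every compatible $S$, the identity $B_S(\theta^0,\cdot)c\equiv0$ forces $c=0$. This means that finitely many Gram determinants are nonzero. They are analytic in the design and in $\theta^0$. One example therefore shows that almost every pose is rich for almost every design.

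For the example, take $\theta^0=0$ and use the hubs of Lemma 7 at every joint $i\ge2$. Mount them so that the axis and the center of mass are $e_3$ and $e_1$ in the tip frame of link $i-1$, and are $e_2$ and $e_3$ in the root frame of link $i$.

When only $\theta_i$ varies, neither of these links rolls, so $O_{i-1}=O_i=I$. Row $i$ of $B_Sc\equiv0$ then says that $(c_i,-S_{i-1}c_{i-1})$ is a relation. The first and second members of (21) span, respectively,
$$U^+=\mathrm{span}\{(0,e_2),(e_1,0),(4e_2,2e_1)\},\qquad U^-=\mathrm{span}\{(0,e_3),(e_2,0),(6e_3+\iota e_1,2e_2)\}.$$
Both spaces have dimension three. By Lemma 7, $c_i=0$ if and only if $c_{i-1}=0$.

Joints $2$ and $3$ give $c_2\in U^+\cap S_2U^-$. The sum $U^++S_2U^-$ contains $(0,e_2)$, $(e_1,0)$, $(0,e_3)$ and $(e_2,0)$, and hence also $(0,e_1)$ and $(e_3,0)$. The intersection is therefore zero. So $c_2=0$, and then $c=0$.

*b) Sample poses.* Take a design for which almost every pose is rich and, by Lemma 8, nonresonant. Choose such a pose $\theta^0$ near $q_0(0)$, and a small closed cube $\mathcal Q$ centered at it. Put $J=18n$. For each compatible $S$, consider the set of tuples $(c,\zeta,\theta^1,\dots,\theta^J)$ with $|c|=1$, $\zeta$ a compatible unitary matrix, $\theta^k\in\mathcal Q$, and
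$$B_S(\theta^0,\theta^k)\,\zeta^kc=0,\qquad k=1,\dots,J.$$
This set is compact and semianalytic. The pairs $(c,\zeta)$ have dimension at most $18n-1$. By richness, the fiber over each pair has dimension at most $J(n-1)$.

The dimension of a compact subanalytic set is at most that of its base plus the largest fiber dimension, and projections do not increase dimension [20]. The projection to $\mathcal Q^J$ thus has dimension less than $Jn$. Choose $(\theta^1,\dots,\theta^J)$ outside these projections for all $S$. Compactness gives $\gamma'>0$ with
$$\sum_{k=1}^J\big|B_S(\theta^0,\theta^k)\zeta^kc\big|^2\ge\gamma'|c|^2\tag{25}$$
for all $c$ and all compatible $S$ and $\zeta$.

*c) The path.* During a short initial interval, let $q$ go to $\theta^0$ and make $J$ straight excursions out and back, reaching $\theta^k$ at $\sigma_0+kh$. Let it then stay at $\theta^0$ on an interval $[\sigma_1,\sigma_2]$, and afterwards follow a smooth approximation of $q_0$.

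Each excursion returns $\mathrm{diag}(O_i)$ to its previous value $O^0$. Hence $B_S(\sigma_0+kh)=B_S(\theta^0,\theta^k)O^{0\top}$, and $O^0$ commutes with $\zeta$. By continuity, (25) holds for the matrices $B_S(\sigma_0+kh+s)$, with constant $\gamma'/2$, for all small $|s|$. Take $\zeta=e^{\mathrm ihD}$, replace $c$ by $e^{\mathrm i(\sigma_0+s)D}c$, and integrate in $s$. This gives (18). ∎

## VII. Results and Discussion

The preceding results combine into a statement that needs no excitation hypothesis.

**Theorem 4.** Let $n\ge3$, and fix links (1) satisfying Assumption 1. For almost every design, the model (2)–(5) has the following property. Given a continuous map $q_0:[0,1]\to\mathbb R^n$ and a tolerance $\delta>0$, there are $C$ and $\kappa$ such that, for all sufficiently large $T$:

1. A joint torque in $L^2(0,T)$ moves the arm exactly from rest at $q_0(0)$ to rest at $q_0(1)$, with $|\theta(t)-q_0(t/T)|\le\delta$ and $\|F(t)\|_{H^1}\le CT^{-2}$ throughout.
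2. Every state within $T^{-\kappa}$ of the first rest state can be steered in time $T$ to every state within $T^{-\kappa}$ of the second.
3. If $q_0(0)=q_0(1)$, the periodic repetition of the motion in part 1 is locally exponentially stable under sampled state feedback, and small initial errors vanish after one period.

*Proof.* By Theorem 3, choose an exciting path within $\delta/2$ of $q_0$. Apply Theorem 2 and Corollary 1. ∎

**Remark 1.** The map $q_0$ may be constant. Every sufficiently small vibration about any pose can thus be removed exactly by a joint motion of prescribed small amplitude. This is consistent with Theorem 1, because the motion is not proportional to the vibration.

**Remark 2.** The restriction $n\ge3$ cannot be dropped from Theorem 3. Suppose that $A_y\ne A_z$ in each link, so that $O=I$. For $n=2$, the relations (21) give a three-dimensional space on which the second row of $B_S$ vanishes identically, while the first row is constant. For $n=1$ there is only the constant row. In both cases (18) fails for every design and every path. Nonlinear controllability for $n\le2$ is not decided here.

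**Remark 3.** The reference recursion and the rows of (14) are assembled one link or joint at a time. The correction (20) is centralized, and it requires the full state and exact parameters. The proofs give no practical values for the traversal time or for the radius $T^{-\kappa}$. The results concern the geometrically exact model (2); the Euler–Bernoulli model of [5] is not covered.

## VIII. Conclusion

For undamped geometrically exact arms with rigid hubs and no gravity, joint torques cannot stabilize a rest pose exponentially in $H^1$. With at least three links and a generic design, the same torques give exact rest-to-rest motion, local exact controllability and local exponential tracking along suitable slow paths. Motion changes the screws through which the motors reach the links, and this separates waves that cannot be distinguished at a fixed pose.

Open directions include gravity and fast motion, where the internal wrench is no longer small and the equal-speed coupling (13) must be retained. It also remains to determine whether a decentralized or adaptive law in the style of [5] can exploit condition (18).
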